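# A Kraft Inequality for Top-$k$ Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments with deep networks have led to conflicting views on whether a top-$k$ loss needs dense gradients. We study how much density is forced by calibration. Consider a convex loss that is top-$k$ calibrated on $n$ classes, with any number of outputs and any decoder, and let $\rho_y$ be the dimension spanned by its subgradients on label $y$. We prove that
$$\sum_{y=1}^n 2^{-\rho_y}\le \frac{k+1}{2}.$$
The inequality is sharp: the least possible value of $\max_y\rho_y$ is exactly $\lceil\log_2(2n/(k+1))\rceil$ for all $1\le k<n$. The matching construction uses orthogonal polynomials. If the loss is also differentiable, the inequality applies to the number of non-zero gradient entries. For $k=1$, the Huffman-coded hierarchical softmax therefore has the sparsest gradients, on average over the labels, among all differentiable convex calibrated losses. The bounds extend to non-convex analytic losses whose gradients are bounded on sublevel sets and whose approximate stationary points predict correctly.

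## 1 Introduction

When a task has many classes, most of them are irrelevant to any given example. Cross-entropy nevertheless assigns a non-zero derivative to every class, while the multi-class hinge loss involves only two. It is natural to ask how much of the output a single example really has to reach.

Berrada et al. (2018) raised this issue for top-$k$ classification. They found that a top-$k$ hinge loss trains deep networks poorly and that a smoothed version trains them well. They concluded that the loss should be smooth and should have non-sparse gradients. Garcin et al. (2022) later obtained good results with sparse gradients and disputed the second requirement. In addition, the hierarchical softmax is smooth, convex and calibrated, yet each example reaches only about $\log_2 n$ of its outputs. To our knowledge, no result excluded a loss with the same properties that reaches only a constant number.

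We show that the gradients of a convex calibrated loss obey the same law as the codewords of a prefix code. The basic quantity is the *rank* $\rho_y$, the number of linear forms of the output on which the loss of label $y$ depends. For top-1 classification, a list of rank budgets is feasible if and only if it satisfies Kraft's inequality. For top-$k$ classification, the constant $1$ in that inequality becomes $(k+1)/2$. The condition is again sufficient, provided that all budgets are at least two. Tailoring a convex loss to top-$k$ thus saves $\log_2\frac{k+1}{2}$ in maximal rank, up to rounding, and no more.

For differentiable convex losses, sparse gradients imply low rank. Calibration then requires the number of outputs reached by a label to be, on average, at least the entropy of the labels minus $\log_2\frac{k+1}2$. Smoothness is essential in this statement, since we also give a non-smooth convex calibrated loss with at most five non-zero derivatives almost everywhere.

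These results concern calibration and exact gradients. They make no claim about the speed of stochastic gradient descent, or about sparse random estimates of a dense gradient.

## 2 Related Work

**Top-$k$ Calibration.** Lapin et al. (2016) show that cross-entropy is calibrated for every $k$. Yang & Koyejo (2020) prove that several top-$k$ hinge losses are not calibrated, and give a non-convex one that is. Garcin et al. (2022) smooth the latter with random perturbations. Finocchiaro et al. (2022) construct a calibrated polyhedral loss.

**Dimension of Convex Surrogates.** The closest result to ours is that of Ramaswamy & Agarwal (2016): a convex top-1 calibrated loss needs $n-1$ outputs. Finocchiaro et al. (2021) generalize the method, and our Lemma 1 is a variant of this subgradient argument. Such bounds concern all labels together. They yield $\sum_y\rho_y\ge n-1$, an average rank of about one. To obtain the optimal logarithmic bound, we apply the argument to every subset of labels and prove a new inequality for arrangements of subspaces.

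**Label Trees.** The hierarchical softmax is due to Morin & Bengio (2005), and Mikolov et al. (2013) use it with a Huffman code. Beygelzimer et al. (2009) and Wydmuch et al. (2018) give regret bounds for label trees. Busa-Fekete et al. (2019) optimize the training cost over such trees. Choromanska & Langford (2015) invoke Kraft's inequality to bound the number of bits needed to name a prediction. That argument does not apply to gradients, because one real output can name any label. Our lower bound assumes neither a tree nor a code.

## 3 Gradients of Top-$k$ Losses

### 3.1 Background: Calibration

Let $\mathcal Y=\{1,\dots,n\}$ and $1\le k<n$. We fix an input, and write $p$ for the conditional distribution of its label and $p_{[j]}$ for the $j$-th largest entry of $p$.

**Prediction.** The model returns a vector $u\in\mathbb R^D$, and a decoder $\psi$ maps it to a set of $k$ labels. Both $D$ and $\psi$ are arbitrary. The *regret* of a set $T$ of $k$ labels is
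$$\operatorname{reg}_p(T)=\sum_{j=1}^k p_{[j]}-\sum_{y\in T}p_y .$$

**Surrogate.** A loss consists of functions $\ell_y:\mathbb R^D\to[0,\infty)$, one for each label. We call it convex, differentiable or analytic if every $\ell_y$ is. Its risk and its optimal risk are
$$R_p(u)=\sum_y p_y\ell_y(u),\qquad R_p^*=\inf_u R_p(u).$$
A sequence $(u_m)$ is *minimizing* for $p$ if $R_p(u_m)\to R_p^*$.

**Calibration.** The loss is *top-$k$ calibrated* if there is a decoder such that, for every $p$ and every sequence minimizing for $p$, we have $\operatorname{reg}_p(\psi(u_m))=0$ for all large $m$.

As usual, $p$ may have zero entries. This matters, since the rank-one losses of Zou et al. (2008) are consistent when all $p_y>0$. However, any regret bound that holds uniformly over positive $p$ also implies calibration. Indeed, $p^\varepsilon=(1-\varepsilon)p+\varepsilon\mathbf 1/n$ satisfies $R^*_{p^\varepsilon}\ge(1-\varepsilon)R_p^*$, so the bound passes to the limit.

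**Non-Convex Losses.** Without convexity, gradient methods may only find approximate stationary points. We call a loss *first-order top-$k$ calibrated* if it satisfies two conditions:

1. Each $\ell_y$ is differentiable, with a gradient that is bounded on each sublevel set of $\ell_y$.
2. There is a decoder such that, for every $p$, the condition $\nabla R_p(u_m)\to0$ implies $\operatorname{reg}_p(\psi(u_m))=0$ for all large $m$.

### 3.2 Rank of the Gradient

For a convex or differentiable loss, let $V_y$ be the linear span of all subgradients, respectively gradients, of $\ell_y$. The *rank* of label $y$ is $\rho_y=\dim V_y$. The function $\ell_y$ is constant along $V_y^\perp$, so $\rho_y$ is the least number of linear forms of $u$ that determine $\ell_y(u)$.

**Theorem 1.** *Let $1\le k<n$.*

*(a) If a loss is convex and top-$k$ calibrated, or if it is first-order top-$k$ calibrated, then*
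$$\sum_{y=1}^n2^{-\rho_y}\le\frac{k+1}2. \tag{1}$$

*(b) Let $r_1,\dots,r_n$ be positive integers with $\sum_y2^{-r_y}\le(k+1)/2$. Suppose that $k=1$, or that $n=k+1$, or that all $r_y\ge2$. Then there is a convex quadratic loss with $\rho_y\le r_y$ for all $y$ that is top-$k$ calibrated in both senses.*

*In particular, in either class of part (a), the least possible value of $\max_y\rho_y$ is $\lceil\log_2(2n/(k+1))\rceil$.*

Part (a) is proved in Appendix A and part (b) in Appendix B. The last assertion follows by taking equal budgets, whose value is at least two unless $n=k+1$. For $n=1000$, the optimal rank is $10$ when $k=1$, $9$ when $k=5$, and $5$ when $k=100$. Cross-entropy has rank $999$.

**Losses Specific to $k$.** Yang & Koyejo (2020) state that a convex, differentiable, permutation-symmetric loss that is top-$k$ calibrated is also calibrated for all smaller $k$. Theorem 1 shows that this fails for general losses and decoders. When $n=(k+1)2^{r-1}$, the loss of rank $r$ from part (b) attains equality in (1). By part (a), no decoder makes it top-$k'$ calibrated for any $k'<k$.

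### 3.3 Smoothness and Sparsity

We say that $\ell_y$ is *$r$-sparse* if its gradient has at most $r$ non-zero entries wherever it exists. The positions of these entries may depend on $u$.

**Theorem 2.** *Consider a loss that is convex, differentiable and top-$k$ calibrated, or one that is analytic and first-order top-$k$ calibrated. If each $\ell_y$ is $r_y$-sparse, then $\sum_y2^{-r_y}\le(k+1)/2$. For any distribution $w$ of class frequencies,*
$$\sum_yw_yr_y\ \ge\ \sum_yw_y\log_2\frac1{w_y}-\log_2\frac{k+1}2. \tag{2}$$
*For $k=1$, the least possible value of $\sum_yw_yr_y$ is the expected length of a Huffman code for $w$.*

The proof is in Appendix A.3. For $k\ge2$, the loss of Theorem 1(b) is optimal in rank but need not be optimal in sparsity. The Huffman tree remains calibrated, and by (2) its average sparsity is within $1+\log_2\frac{k+1}{2}$ of the optimum.

**Approximate Calibration.** Gradients that are much sparser than $\log n$ cause a large regret, and not only a failure of exact calibration (Appendix A.4).

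**Theorem 3.** *Let the loss be convex and differentiable, with every $\ell_y$ $r$-sparse. Suppose that $n\ge t^{2r+2}$, where $t=2\max\{k,r+1\}$. For every decoder, there are a distribution $p$ and a sequence minimizing for $p$ along which the regret is at least $\frac12\min\{1,k/(r+1)\}$.*

**Role of the Assumptions.** Smoothness and ordinary calibration do not imply (1). To see this, list the sets of $k$ labels as $T_1,T_2,\dots$. Let $\beta:\mathbb R\to[0,1]$ be a smooth bump supported in $(-\frac12,\frac12)$, with $\beta(0)=1$. The loss $\ell_y(u)=1-\sum_{i:\,y\in T_i}\beta(u-i)$ has a single output, and rounding $u$ to the nearest index makes it calibrated.

Likewise, convexity and calibration do not imply Theorem 2, because a non-smooth loss with auxiliary outputs can be $5$-sparse (Proposition 3 in Appendix C). This possibility disappears for convex losses that have one score per class and treat the classes symmetrically. If such a loss is $r$-sparse, constant scores achieve the infimum of the risk whenever no class has probability above $1/(r+1)$ (Proposition 4 in Appendix C).

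## 4 Lower Bound and Optimal Losses

### 4.1 Challenge

At a minimizer of the risk for the uniform distribution on $t$ labels, the $t$ gradients sum to zero. Calibration requires that they satisfy no other linear relation. This is easy to achieve for one set of labels, for instance with the $2$-sparse vectors $e_1-e_2,\dots,e_t-e_1$. The difficulty is that the same spaces $V_y$ must serve every set of more than $k$ labels.

### 4.2 Removing Labels

Within a set of labels, only part of each $V_y$ can occur in a family of vectors that sums to zero. We give label $y$ the weight $2^{-a}$, where $a$ is the dimension of that part. We then repeatedly remove a lightest label, in the spirit of Huffman (1952).

Each dimension lost by a remaining label doubles its weight. Calibration guarantees that enough dimensions are lost to pay for the removed labels. When $k+1$ labels remain, each accounts for at most $\frac12$. Appendix A.2 turns this into a proof with a potential function.

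### 4.3 An Optimal Loss

We split the labels into at most $2k+2$ intervals and place a binary tree on each. The outputs are the node values $z$ of these trees and the lower coefficients of two monic polynomials $P$ and $Q$, of degrees $k$ and $k+1$. The loss is
$$\ell_y(P,Q,z)=P(y)^2+Q(y)^2+\Lambda_y(z), \tag{3}$$
where $\Lambda_y$ is the squared loss along the path to $y$ in its tree.

The trees recover the distribution inside each interval. If more than $k$ labels have positive probability, the optimal $P$ and $Q$ are consecutive orthogonal polynomials of $p$. They determine its moments up to order $2k+1$, and hence the masses of the intervals. Otherwise $P$ and $Q$ vanish on the support of $p$, and the support is all that a top-$k$ prediction needs. Two linear forms thus replace the top $\log_2(2k+2)$ levels of a tree.

The construction settles the optimal rank. Its decoder is poorly conditioned, and we do not propose it for practical use.

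## 5 Conclusion

We have determined the least maximal gradient rank of a convex top-$k$ calibrated loss, for all $n$ and $k$. For differentiable convex losses, this gives a precise form to the non-sparsity requirement of Berrada et al. (2018): for fixed $k$, calibration needs $\log_2n-O(1)$ non-zero derivatives on some label, and $\lceil\log_2 n\rceil$ suffice.

Two questions remain open. The first is the exact optimal sparsity for $k\ge2$. The second is whether Theorem 2 holds for first-order calibrated losses that are neither convex nor analytic.

## References

- L. Berrada, A. Zisserman and M. P. Kumar. Smooth loss functions for deep top-k classification. *ICLR*, 2018.
- A. Beygelzimer, J. Langford, Y. Lifshits, G. Sorkin and A. Strehl. Conditional probability tree estimation analysis and algorithms. *UAI*, 2009.
- R. Busa-Fekete et al. On the computational complexity of the probabilistic label tree algorithms. arXiv preprint, 2019.
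- A. Choromanska and J. Langford. Logarithmic time online multiclass prediction. *NeurIPS*, 2015.
- P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.
- J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. *NeurIPS*, 2021.
- J. Finocchiaro, R. Frongillo, E. Goodwill and A. Thilagar. Consistent polyhedral surrogates for top-k classification and variants. *ICML*, 2022.
- C. Garcin, M. Servajean, A. Joly and J. Salmon. Stochastic smoothing of the top-K calibrated hinge loss for deep imbalanced classification. *ICML*, 2022.
- D. A. Huffman. A method for the construction of minimum-redundancy codes. *Proc. IRE*, 1952.
- L. G. Kraft. *A device for quantizing, grouping, and coding amplitude-modulated pulses*. Master's thesis, MIT, 1949.
- M. Lapin, M. Hein and B. Schiele. Loss functions for top-k error: analysis and insights. *CVPR*, 2016.
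- T. Mikolov, I. Sutskever, K. Chen, G. Corrado and J. Dean. Distributed representations of words and phrases and their compositionality. *NeurIPS*, 2013.
- F. Morin and Y. Bengio. Hierarchical probabilistic neural network language model. *AISTATS*, 2005.
- H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 1939.
- M. Wydmuch, K. Jasinska, M. Kuznetsov, R. Busa-Fekete and K. Dembczyński. A no-regret generalization of hierarchical softmax to extreme multi-label classification. *NeurIPS*, 2018.
- F. Yang and S. Koyejo. On the consistency of top-k surrogate losses. *ICML*, 2020.
- T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 2004.
- H. Zou, J. Zhu and T. Hastie. New multicategory boosting algorithms based on multicategory Fisher-consistent losses. *Annals of Applied Statistics*, 2008.

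## A Lower Bounds: Proofs

For $S\subseteq\mathcal Y$, define the space of *relations*
$$N(S)=\Big\{(g_y)_{y\in S}:\ g_y\in V_y,\ \sum_{y\in S}g_y=0\Big\}.$$

### A.1 Relations Between Gradients

**Lemma 1.** *Let $|S|=t$, and suppose that the vectors of every relation in $N(S)$ span at most $d$ dimensions. Fix any decoder.*

*If the loss is convex, there are a distribution $p$ and a sequence $(u_m)$ minimizing for $p$ such that*
$$\operatorname{reg}_p(\psi(u_m))\ge\min\Big\{1,\frac k{d+1}\Big\}-\frac kt\qquad\text{for all }m. \tag{4}$$
*If instead the loss is differentiable with gradients bounded on sublevel sets, then (4) holds for some $p$ and some sequence with $\nabla R_p(u_m)\to0$.*

*Proof.* Let $\Pi_y$ be the orthogonal projection onto $V_y$. For $\eta>0$, put $\ell^\eta_y(u)=\ell_y(u)+\eta\|\Pi_yu\|^2$, and write $R^\eta_p$ for the corresponding risk. Let $\bar p$ be uniform on $S$.

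The function $R_{\bar p}^\eta$ is continuous, coercive on $\sum_{y\in S}V_y$, and constant along the orthogonal complement of that space. It therefore has a minimizer $u^\eta$. At this point the functions $\ell^\eta_y$, $y\in S$, have (sub)gradients $g^\eta_y\in V_y$ that sum to zero.

Consider the polytope of distributions $p$ on $S$ with $\sum_yp_yg_y^\eta=0$. It contains $\bar p$. Its equality constraints have rank at most $d+1$, so each vertex has at most $d+1$ non-zero entries. By Carathéodory's theorem, $\bar p$ is a convex combination of vertices:
$$\bar p=\sum_{i=1}^t\lambda_i^\eta\,p^{i,\eta}.$$

Choose $\eta_m\to0$ such that $\lambda_i^{\eta_m}\to\lambda_i$ and $p^{i,\eta_m}\to p^i$ for all $i$, and such that the points $u_m=u^{\eta_m}$ all decode to the same set $T$. Then $\bar p=\sum_i\lambda_ip^i$, and each $p^i$ has at most $d+1$ non-zero entries. Hence
$$\sum_i\lambda_i\operatorname{reg}_{p^i}(T)\ge\min\Big\{1,\frac k{d+1}\Big\}-\frac kt .$$
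Thus (4) holds for some $p^i$ with $\lambda_i>0$. It remains to check that $(u_m)$ has the required property for every such $i$.

In the convex case, $u^\eta$ minimizes each $R^\eta_{p^{i,\eta}}$. For any fixed $v_1,\dots,v_t\in\mathbb R^D$,
$$\sum_i\lambda_iR_{p^i}(u_m)=R_{\bar p}(u_m)\le R^{\eta_m}_{\bar p}(u_m)\le\sum_i\lambda_i^{\eta_m}R^{\eta_m}_{p^{i,\eta_m}}(v_i)\longrightarrow\sum_i\lambda_iR_{p^i}(v_i).$$
Taking the infimum over the $v_i$ gives
$$\limsup_m\sum_i\lambda_i\big(R_{p^i}(u_m)-R^*_{p^i}\big)\le0.$$
All terms are non-negative, so $(u_m)$ is minimizing for $p^i$ whenever $\lambda_i>0$.

In the differentiable case, comparison with $u=0$ gives $\ell^\eta_y(u^\eta)\le\sum_{y'\in S}\ell_{y'}(0)$ for all $y\in S$. Hence the gradients $\nabla\ell_y(u^\eta)$ are bounded, and $\eta\|\Pi_yu^\eta\|=O(\sqrt\eta)$. Since
$$\sum_yp_y^{i,\eta}\big(\nabla\ell_y(u^\eta)+2\eta\,\Pi_yu^\eta\big)=0,$$
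we obtain $\nabla R_{p^i}(u_m)\to0$. ∎

### A.2 An Inequality for Subspaces

**Proposition 1.** *Let $V_1,\dots,V_n$ be subspaces of $\mathbb R^D$ and let $1\le k<n$. Suppose that for every $S$ with $|S|\ge k+1$, the vectors of some relation in $N(S)$ span $|S|-1$ dimensions. Then $\sum_y2^{-\dim V_y}\le(k+1)/2$.*

*Proof.* Let $W_y(S)\subseteq V_y$ be the image of $N(S)$ under the projection onto component $y$. Define
$$a_y(S)=\dim W_y(S),\qquad d(S)=\dim\sum_{y\in S}W_y(S),\qquad e(S)=d(S)-|S|+1.$$
For $|S|\ge k+1$, the hypothesis gives $e(S)\ge0$. It also gives $a_y(S)\ge1$ for all $y\in S$, because any $|S|-1$ vectors of the given relation are linearly independent.

The summation map from $\prod_yW_y(S)$ onto $\sum_yW_y(S)$ has kernel $N(S)$. Therefore
$$d(S)=\sum_{y\in S}a_y(S)-\dim N(S). \tag{5}$$

Let $b\in S$ and $S'=S\setminus\{b\}$. The relations on $S'$ are the relations on $S$ with $g_b=0$. Hence $\dim N(S')=\dim N(S)-a_b(S)$, and $j_y:=a_y(S)-a_y(S')\ge0$ for every $y\in S'$. With $j=\sum_{y\in S'}j_y$, equation (5) gives $d(S')=d(S)-j$, that is,
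$$e(S')=e(S)-j+1. \tag{6}$$

We now introduce the potential
$$\Phi(S)=\sum_{y\in S}2^{-a_y(S)}+e(S)\,\omega(S),\qquad\text{where }\omega(S)=\min_{y\in S}2^{-a_y(S)}.$$

*Removing a lightest label does not decrease $\Phi$.* Suppose that $|S|\ge k+2$, and choose $b$ with $2^{-a_b(S)}=\omega(S)=:\omega$. Since $2^{j_y}\ge1+j_y$, every $y\in S'$ satisfies
$$2^{-a_y(S')}\ge2^{-a_y(S)}+j_y\,\omega.$$
Moreover $\omega(S')\ge\omega$ and $e(S')\ge0$. Using (6),
$$\Phi(S')\ge\sum_{y\in S}2^{-a_y(S)}-\omega+j\omega+e(S')\,\omega=\Phi(S).$$

*The final value.* Suppose that $|S|=k+1$. Fix $b\in S$ and write $a_y=a_y(S)$. Since $\dim N(S)\ge a_b$, equation (5) gives $e(S)\le\sum_{y\ne b}(a_y-1)$. Each term $a_y-1$ is non-negative, and $\omega(S)\le2^{-a_y}$. Thus
$$\Phi(S)\le2^{-a_b}+\sum_{y\ne b}a_y2^{-a_y}\le\frac12+\frac k2,$$
because $a2^{-a}\le\frac12$ for every positive integer $a$.

Starting from $\mathcal Y$ and removing lightest labels until $k+1$ remain, we conclude that
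$$\sum_y2^{-\dim V_y}\le\Phi(\mathcal Y)\le\frac{k+1}2. \qquad∎$$

**Proof of Theorem 1(a).** Let $|S|=t\ge k+1$. If every relation on $S$ spanned at most $t-2$ dimensions, Lemma 1 would give a regret of at least $\frac k{t-1}-\frac kt>0$. This contradicts calibration in the relevant sense. Hence Proposition 1 applies. ∎

### A.3 From Sparsity to Rank

The convex case of the next lemma rests on the classical fact that the range of the gradient is nearly convex (Rockafellar, 1970).

**Lemma 2.** *Let $f:\mathbb R^D\to\mathbb R$ be $r$-sparse. Suppose that $f$ is convex and differentiable, or that it is analytic. Then all gradients of $f$ are supported on one set of at most $r$ coordinates.*

*Proof.* In the analytic case, the product of any $r+1$ distinct partial derivatives vanishes identically, so one of the factors does.

In the convex case, let $\mathcal A$ be the affine hull of the gradients and $E$ its direction space. Choose finitely many gradients $g^i$ whose affine hull is $\mathcal A$, and let $g$ lie in the relative interior of their convex hull. The function $f-\langle g,\cdot\rangle$ has its gradients in $E$, so it is constant along $E^\perp$. It is bounded below by $\max_i\langle g^i-g,u\rangle-C$ for some constant $C$, so it is coercive on $E$. It therefore has a minimizer, at which $\nabla f=g$.

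The gradients thus contain a relatively open subset of $\mathcal A$. A coordinate that is not identically zero on $\mathcal A$ vanishes only on a proper affine subspace of $\mathcal A$. Some gradient is therefore non-zero in all such coordinates at once, and there are at most $r$ of them. ∎

**Proof of Theorem 2.** Lemma 2 gives $\rho_y\le r_y$, so the first claim follows from Theorem 1(a). By Jensen's inequality,
$$\sum_{y:\,w_y>0}w_y\log_2\frac{2^{-r_y}}{w_y}\le\log_2\frac{k+1}2,$$
which is (2).

For $k=1$, the $r_y$ satisfy Kraft's inequality, so they are the lengths of a prefix code (Kraft, 1949). Their mean is at least that of a Huffman code (Huffman, 1952). The tree loss of Appendix B.1 attains this value. ∎

### A.4 Approximate Calibration

We use the sunflower lemma of Erdős & Rado (1960): among more than $s!\,(t-1)^s$ distinct sets of size $s$, there are $t$ sets whose pairwise intersections all equal the same set $C$.

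**Proof of Theorem 3.** By Lemma 2, each $V_y$ is supported on a set of at most $r$ coordinates. Enlarge this set to size $r+1$ with dummy elements used by no other label. The enlarged sets are distinct, and $(r+1)!\,(t-1)^{r+1}<t^{2r+2}\le n$. We obtain a sunflower indexed by a set $S$ of $t$ labels.

The common intersection $C$ contains no dummy element, so $|C|\le r$. A coordinate outside $C$ is used by at most one label of $S$. Hence all vectors of any relation in $N(S)$ are supported on $C$. Apply Lemma 1 with $d=r$, and note that $k/t=\frac12\min\{1,k/(r+1)\}$. ∎

## B Optimal Losses: Proofs

All losses in this section are sums of squares of affine functions. Their gradients are bounded on sublevel sets, and $\nabla R_p(u_m)\to0$ implies that $(u_m)$ is minimizing. It therefore suffices to prove ordinary calibration.

### B.1 Trees

We recall the construction of Beygelzimer et al. (2009). Take the tree of a prefix code, and contract the nodes that have only one child. Each internal node $v$ has an output $z_v$. For a leaf $y$ below $v$, let $c_v(y)\in\{0,1\}$ indicate the branch that leads to $y$. Set
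$$\Lambda_y(z)=\sum_{v\text{ above }y}\big(z_v-c_v(y)\big)^2.$$
The number of outputs in this sum is at most the length of the codeword of $y$.

Clip each $z_v$ to $[0,1]$ and read it as the probability of branch $1$. This defines a distribution $q_z$ on the leaves. A tree with a single leaf has no outputs and has $\Lambda_y=0$.

**Lemma 3.** *If $(z_m)$ is minimizing for a distribution $p$ on the leaves, then $q_{z_m}\to p$.*

*Proof.* Let $p(v)$ be the mass below $v$. When $p(v)>0$, let $z_v^*$ be the fraction of this mass in branch $1$. The excess risk is $\sum_{v:\,p(v)>0}p(v)(z_v-z_v^*)^2$, so $z_v\to z_v^*$ at all such nodes. If $p_y>0$, the limiting product along the path to $y$ telescopes to $p_y$. These limits sum to one, so the probabilities of the other leaves tend to zero. ∎

Predicting the $k$ largest entries of $q_z$ therefore makes the tree loss top-$k$ calibrated for every $k$. The usual hierarchical softmax uses logistic losses at the nodes and has the same gradient supports.

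### B.2 Two Orthogonal Polynomials

For a polynomial $F$, write $\mathbb E_p[F]=\sum_yp_yF(y)$. Let
$$\delta=\tfrac12(k+1)^{-2}n^{-2k-1}.$$
If $P$ is monic of degree $k$ and $B$ is a set of $k+1$ labels, Lagrange interpolation gives $1=\sum_{y\in B}P(y)/\prod_{y'\in B\setminus\{y\}}(y-y')$. The denominators are non-zero integers, so
$$\sum_{y\in B}|P(y)|\ge1. \tag{7}$$

**Lemma 4.** *Suppose that $p_{[k+1]}>0$. There are unique monic polynomials $P_p$ and $Q_p$, of degrees $k$ and $k+1$, that minimize $\mathbb E_p[P^2]$ and $\mathbb E_p[Q^2]$. They have the following properties.*

1. *The polynomials $X^iP_p$ for $0\le i<k$ and $X^iQ_p$ for $0\le i\le k$ have mean zero under $p$. Together with the constant $1$, they form a basis of the polynomials of degree at most $2k+1$.*
2. *If $T$ is a set of $k$ labels with $\operatorname{reg}_p(T)=0$ and $y\notin T$, then $|P_p(y)|+|Q_p(y)|\ge2\delta$.*

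*Proof.* The form $\mathbb E_p[F^2]$ is positive definite on polynomials of degree at most $k$. This gives existence and uniqueness. We write $P=P_p$ and $Q=Q_p$. The first-order conditions state that each is orthogonal to all polynomials of lower degree, which gives the zero means.

Replacing every complex root of $P$ by its nearest point in $[1,n]$ does not increase $|P|$ at any label. By uniqueness, all roots of $P$ lie in $[1,n]$. The same holds for $Q$. Applying (7) to the $k+1$ most likely labels, and using the Cauchy–Schwarz inequality,
$$h:=\mathbb E_p[P^2]\ge\frac{p_{[k+1]}}{k+1}>0. \tag{8}$$

We next derive the Christoffel–Darboux identity (Szegő, 1939). For $\xi\in\mathbb C$, write $F_\xi=(F-F(\xi))/(X-\xi)$, and define
$$K=\frac{P(\xi)\,Q-Q(\xi)\,P}{X-\xi}=P\,Q_\xi-Q\,P_\xi=P(\xi)\,Q_\xi-Q(\xi)\,P_\xi. \tag{9}$$
Since $Q_\xi$ is monic of degree $k$, the middle expression gives $\mathbb E_p[K]=h$. If $\deg F\le k$, then $(F-F(\xi))K=F_\xi\cdot(P(\xi)Q-Q(\xi)P)$ has mean zero. Thus
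$$\mathbb E_p[FK]=h\,F(\xi). \tag{10}$$

*Part 1.* A common root $\xi$ of $P$ and $Q$ would give $K=0$ and $h=0$. Hence $P$ and $Q$ are coprime. Suppose that $c+AP+BQ=0$, with $c$ constant, $\deg A<k$ and $\deg B\le k$. Taking means gives $c=0$. Then $Q$ divides $A$, so $A=B=0$. The $2k+2$ polynomials are therefore independent, and they form a basis.

*Part 2.* Apply (10) with $\xi=y$ and $F=\prod_{y'\in T}(X-y')$, for which $|F(y)|\ge1$. On $[1,n]$ we have $|F|\le n^k$, and the derivatives of $P$ and $Q$ are at most $(k+1)n^k$ in absolute value. The last expression in (9) then gives, on $[1,n]$,
$$|K|\le(k+1)n^k\big(|P(y)|+|Q(y)|\big).$$
The polynomial $F$ vanishes on $T$, and every other label has probability at most $p_{[k+1]}$. Therefore
$$h\le|\mathbb E_p[FK]|\le p_{[k+1]}\,(k+1)\,n^{2k+1}\big(|P(y)|+|Q(y)|\big).$$
Comparison with (8) concludes the proof. ∎

### B.3 Calibration of the Loss

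**Proposition 2.** *Let $r_y\ge2$ be integers with $\sum_y2^{-r_y}\le(k+1)/2$. Then there is a top-$k$ calibrated loss of the form (3) with $\rho_y\le r_y$ for all $y$.*

*Proof.* *The groups.* Renumber the labels so that $r_1\le\dots\le r_n$. The numbers $2^{-(r_y-2)}$ are non-increasing powers of two, each at most $1$, and their sum is at most $2k+2$. Scan them in order, and close a group whenever its sum reaches $1$. The current sum is always a multiple of the next term, so it never exceeds $1$.

This yields $G\le2k+2$ intervals of labels. Each interval has a prefix code with lengths $r_y-2$. We use the trees of these codes in (3), which gives $\rho_y\le r_y$.

*The decoder.* Given $u=(P,Q,z)$, let $q_1,\dots,q_G$ be the distributions defined by the trees. Among all mixtures of $q_1,\dots,q_G$, choose $\hat p$ to minimize
$$J(\hat p)=\sum_{i=0}^{k-1}\big(\mathbb E_{\hat p}[X^iP]\big)^2+\sum_{i=0}^{k}\big(\mathbb E_{\hat p}[X^iQ]\big)^2 .$$
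Let $Z=\{y:|P(y)|+|Q(y)|<\delta\}$. By (7), $|Z|\le k$. The decoder returns $Z$ together with the $k-|Z|$ other labels that have the largest values of $\hat p$.

Now fix $p$ and a sequence minimizing for $p$. The risk is a sum of terms in separate variables, so the sequence minimizes separately in $P$, in $Q$, and in each tree.

*Case 1: $p_{[k+1]}=0$.* Monic polynomials of degrees $k$ and $k+1$ can vanish on the support of $p$. Hence $P(y)\to0$ and $Q(y)\to0$ on that support. The support is eventually contained in $Z$, and the regret is then zero.

*Case 2: $p_{[k+1]}>0$.* By positive definiteness, $P\to P_p$ and $Q\to Q_p$. Let $\mu_g$ be the mass of interval $g$ under $p$. Lemma 3, applied to the intervals with $\mu_g>0$, gives $\sum_g\mu_gq_g\to p$. The value of $J$ at this mixture tends to zero, so $J(\hat p)\to0$ as well.

Take any subsequence along which the $q_g$ converge to some $q'_g$ and the mixture weights of $\hat p$ converge to some $\mu'_g$. The limit $p'$ of $\hat p$ gives mean zero to the polynomials $X^iP_p$ and $X^iQ_p$ of Lemma 4(1). Consequently
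$$p'-p=\sum_g(\mu'_g-\mu_g)\,q'_g$$
annihilates every polynomial of degree at most $2k+1$.

By placing roots between consecutive intervals, we can find a polynomial $F$ of degree at most $G-1\le2k+1$ that vanishes at no label and has the sign of $\mu'_g-\mu_g$ on each interval where this difference is non-zero. Then
$$0=\mathbb E_{p'}[F]-\mathbb E_p[F]=\sum_g|\mu'_g-\mu_g|\ \mathbb E_{q'_g}\big[|F|\big],$$
so $p'=p$. By compactness, $\hat p\to p$ along the whole sequence.

Let $T$ be a set of $k$ labels with zero regret. By Lemma 4(2), eventually $Z\subseteq T$. Also, eventually $p_y>p_{y'}$ implies $\hat p_y>\hat p_{y'}$. The decoded set then has maximal probability among the sets of $k$ labels that contain $Z$. Since $T$ is one of them, the regret is zero. ∎

**Proof of Theorem 1(b).** If all $r_y\ge2$, use Proposition 2. If $k=1$, use the tree loss of a prefix code with lengths $r_y$.

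If $n=k+1$, take free outputs $u_1,\dots,u_k$, put $u_n=1-\sum_{y\le k}u_y$, and let $\ell_y=u_y^2$. Every rank is one. The decoder omits a label with the largest $u_y$. When all $p_y>0$, minimizing sequences converge to the point with $u_y\propto1/p_y$, so a least likely label is eventually omitted. Otherwise $u_y\to0$ on the support of $p$, while $\max_yu_y\ge1/n$. A label of probability zero is then eventually omitted. ∎

## C Non-Smooth Losses

### C.1 Auxiliary Outputs

**Proposition 3.** *For every $n\ge2$, there is a convex loss that is top-$k$ calibrated for all $k$ and in which every $\ell_y$ is $5$-sparse.*

*Proof.* Take a full binary tree of depth $M$ whose leaves are the labels. Give every node $v$, including the leaves, an output $u_v$. Writing $v0$ and $v1$ for the children of $v$, define
$$\nu(u)=\max\Big\{0,\ \max_{v\text{ internal}}\big(\log(e^{u_{v0}}+e^{u_{v1}})-u_v\big)\Big\},\qquad \ell_y(u)=u_{\rm root}-u_y+M\nu(u).$$
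Each $\ell_y$ is a maximum of smooth convex functions of at most five coordinates. Where it is differentiable, its gradient is that of an active function.

Induction on the height gives $u_{\rm root}+M\nu(u)\ge\log\sum_ye^{u_y}$. For any values at the leaves, equality holds for a suitable choice of the other outputs. Thus $\ell_y$ is at least the cross-entropy of the leaf scores, and the two losses have the same optimal risk. A minimizing sequence for $\ell$ is therefore minimizing for cross-entropy, which is top-$k$ calibrated for every $k$ (Lapin et al., 2016; Yang & Koyejo, 2020). ∎

### C.2 Symmetric Losses

A loss with $D=n$ is *symmetric* if it is unchanged when the same permutation is applied to the scores and to the label. The following statement extends observations made for particular hinge losses by Zhang (2004) and Yang & Koyejo (2020).

**Proposition 4.** *Let the loss be convex and symmetric, with every $\ell_y$ $r$-sparse for some $r\le n-2$. If $\max_yp_y\le1/(r+1)$, then*
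$$R_p^*=\inf_{a\in\mathbb R}\ell_1(a\mathbf 1).$$
*In particular, the loss is not top-$k$ calibrated for any $k$.*

*Proof.* Such a $p$ is a mixture of uniform distributions on sets of $r+1$ labels, and $R_p(a\mathbf 1)=\ell_1(a\mathbf 1)$ by symmetry. It suffices to prove $R_p(u)\ge\inf_a\ell_1(a\mathbf 1)$ when $p$ is uniform on a set $S$ of size $r+1$.

Replace the coordinates of $u$ in $S$ by their mean $a$, and call the result $\bar u$. Convexity and symmetry give $R_p(u)\ge R_p(\bar u)$.

Let $y\in S$. A limit of gradients of $\ell_y$ at points tending to $a\mathbf 1$ is a subgradient at $a\mathbf 1$ with at most $r$ non-zero entries. After a permutation that fixes $y$, we may assume that it is supported in $S$. Since $\bar u-a\mathbf 1$ vanishes on $S$, we obtain $\ell_y(\bar u)\ge\ell_y(a\mathbf 1)$. This proves the formula.

One sequence of constant vectors is therefore minimizing for all these distributions. Along a subsequence, it decodes to a fixed set $T$. Take $p$ uniform on all labels except one element of $T$. Then $\max_yp_y=1/(n-1)\le1/(r+1)$, and $\operatorname{reg}_p(T)=1/(n-1)>0$. ∎
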